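\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\negl}{O(n^{-\infty})}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{A sharp dimension threshold for recovering the latent variables
in non-linear latent variable models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-linear latent variable models with Gaussian process priors are mostly used
for the latent variables they infer, but their posterior convergence theory
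concerns the induced density. We ask when the posterior recovers the latent
variables and the transfer function, with no shape constraint in the prior. We
consider $n$ observations of $p=n^\gamma$ outputs driven by one uniform latent
variable through an embedded curve of smoothness $\alpha>3$. If
$4/(2\alpha+1)<\gamma<1-3/(2\alpha+1)$, the posterior traverses the curve once and
in order. It estimates the curve at the rate available when the latent variables
are observed, and locates almost all latent variables along it as accurately as
if the curve were known, up to logarithmic factors. The upper limit on $\gamma$ is
sharp. Above it, the worst-case rate for recovering the latent order is slower
than every power of $n$, although the density is still estimated at a polynomial
rate. Thus the exact posterior can tear the latent space, and having too many
outputs is enough to cause this.
\end{abstract}

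\section{Introduction}

The Gaussian process latent variable model (GP-LVM; \cite{law05,tit10}) describes
high-dimensional observations as noisy values of an unknown smooth function of
unobserved inputs. Its main output is the inferred position of each observation
in the latent space. With one latent variable these positions order the sample,
as in the estimation of pseudotime from gene expression data \cite{cam16}.

Kundu and Dunson \cite{kun14} introduced a non-linear latent variable model
(NL-LVM) with a single uniform latent variable and Gaussian process priors on the
\emph{transfer functions} that map it to the outputs. Posterior convergence rates
for the univariate density were studied in \cite{pat11}, and adaptive rates by
Zhou, Pati, Bhattacharya and Dunson \cite{zho17} and in \cite{plu21}. The latent
factor setting is named as an extension in \cite{zho17}. Kwon and Chae
\cite{kwo24} showed that one latent variable suffices for near-minimax
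multivariate density estimation by a sieve maximum likelihood estimator. None of
these results says whether the inferred latent variables mean anything. The
argument of \cite{zho17} rests on the \emph{prior} mass near a monotone transfer
function, while the prior itself is left free of shape restrictions. The
likelihood cannot tell a curve from any rearrangement of it that spends the same
time in each place. Whether the \emph{posterior} selects the ordered version is
therefore a separate question.

In practice, fitted GP-LVMs can place neighbouring observations far apart. This
has been addressed by constraints \cite{law06}, by careful initialization of the
optimizer \cite{bit10}, and by monotone transfer functions with anchor variables
\cite{xu23}. Theory is available for several other procedures when the number of
outputs grows. Feng \cite{fen23} estimates the noiseless signals by local
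principal components, Bodelet et al.\ \cite{bod20} analyse a sieve estimator for
additive models, and Chakraborty and Dunson \cite{cha26} estimate the latent
density of a linear factor model at the oracle rate. In those results a large
number of outputs is a help. We know of no corresponding result for the
unconstrained Bayesian model.

This article makes two contributions. First, we show that the posterior under the
priors of \cite{zho17} recovers the transfer function and the latent variables
when $p$ lies in an explicit range. The prior does not use the smoothness
$\alpha$, and the range covers every $p=n^\gamma$, $0<\gamma<1$, as
$\alpha\to\infty$. Second, we show that the upper end of the range,
$p=n^{1-3/(2\alpha+1)}$, is exact. Beyond it there are almost straight curves for
which ordered transfer functions receive vanishing posterior mass. No improvement
in optimization or sampling can remove this failure.

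Section~\ref{sec:not} fixes notation. Sections~\ref{sec:truth} and
\ref{sec:model} describe the truth and the model, and Section~\ref{sec:main}
states the two theorems. Auxiliary results are collected in
Section~\ref{sec:aux}, and the theorems are proved in Section~\ref{sec:proof}.
Section~\ref{sec:disc} discusses their scope.

\section{Notations}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For
vector-valued functions, $\norm{\cdot}_2$ and $\norm{\cdot}_\infty$ are taken over
$[0,1]$ unless another set is indicated. For densities,
$h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $K(f,g)=\int f\log(f/g)$. The
$\mathrm N(0,s^2)$ density is $\phi_s$, with $\phi=\phi_1$, and $Z$ is a standard
normal vector. The set of points within distance $s$ of some point of $E$ is
$E^{s}$.

Positive constants $c,C$ may change between occurrences and never depend on $n$
or $p$; ``$\precsim$'' is inequality up to such a constant. Likewise, \emph{$L$
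denotes a factor $(\log n)^C$ whose exponent may change between occurrences}. A
quantity is $\negl$ if it is $O(n^{-b})$ for every $b$. All statements are for
sufficiently large $n$.

Let $W^a$ be the centered Gaussian process with covariance $e^{-a^2(x-x')^2}$.
The Fourier transform of this covariance is
$\hat c_a(\xi)=\sqrt\pi\,a^{-1}e^{-\xi^2/(4a^2)}$. The restriction of
$u\in L_2(\R)$ to $[0,1]$ has squared reproducing kernel Hilbert space norm at
most $\norm{u}_{\mathbb H^a}^2:=(2\pi)^{-1}\int|\hat u|^2/\hat c_a$. If
$\mu=p^{-1/2}(W_1^a,\dots,W_p^a)$ has independent coordinates and $B$ is a
symmetric set, the Cameron--Martin formula \cite{vdv08} gives
\begin{equation}\label{eq:cm}
P(\mu-u\in B)\ge \exp\{-p\norm{u}_{\mathbb H^a}^2/2\}\,P(\mu\in B).
\end{equation}
For a centered Gaussian measure and closed symmetric convex sets $B,B'$, we use
Anderson's inequality $P(B+u)\le P(B)$ and the correlation inequality
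$P(B\cap B')\ge P(B)P(B')$ \cite{roy14}. Finally, if $X$ is a centered Gaussian
element of a Hilbert space with covariance operator $\Sigma$, Chernoff's bound
gives
\begin{equation}\label{eq:quad}
P(\norm{X}^2\ge s)\le \exp\{-s/(8\norm{\Sigma}_{\rm op})\}
\qquad\text{for } s\ge4\operatorname{tr}\Sigma .
\end{equation}

\section{Assumptions on the true transfer function}\label{sec:truth}

Each observation consists of $p$ outputs with independent errors of variance
$\sigma_0^2$. We divide the observations by $\sqrt p$, so that Euclidean distance
becomes the root mean square difference over the outputs. In these units
\[
Y_i=\mu_0(\eta_{0i})+\tau_0Z_i,\qquad \eta_{0i}\sim\mathrm U(0,1),\qquad
\tau_0=\sigma_0/\sqrt p,\qquad i=1,\dots,n,
\]
with all $\eta_{0i},Z_i$ independent. Let $f_0$ be the density of $Y_i$, let
$\E_0$ be expectation under this law, and put $\Gamma_0=\mu_0([0,1])$.

\begin{ass}\label{ass:dim}
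$p=\lfloor n^\gamma\rfloor$ for some $0<\gamma<1$, and $\sigma_0>0$ is fixed.
\end{ass}

\begin{ass}\label{ass:curve}
For some $\alpha>3$ and $M\ge1$, $\mu_0$ belongs to the class
$\mathcal M(\alpha,M)$ of maps $\R\to\R^p$ that have H\"older $C^\alpha$ norm at
most $M$, computed with $|\cdot|$, and satisfy
\begin{equation}\label{eq:bilip}
|\mu_0(t)-\mu_0(t')|\ge |t-t'|/M,\qquad t,t'\in[0,1].
\end{equation}
\end{ass}

Condition \eqref{eq:bilip} says that the outputs jointly distinguish different
latent values. No single output has to be monotone.

\section{The NL-LVM model}\label{sec:model}

In the same units the model is
\[
Y_i=\mu(\eta_i)+\tau Z_i,\qquad \eta_i\sim\mathrm U(0,1),\qquad \tau=\sigma/\sqrt p .
\]
Let $f_{\mu,\sigma}$ be the marginal density of $Y_i$. Comparing the joint laws of
$(\eta_i,Y_i)$, in the manner of Lemma 6.1 of \cite{zho17}, gives
\begin{equation}\label{eq:kl}
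h^2(f_{\mu,\sigma},f_{\tilde\mu,\tilde\sigma})\le
K(f_{\mu,\sigma},f_{\tilde\mu,\tilde\sigma})\le
\frac{p\norm{\mu-\tilde\mu}_2^2}{2\tilde\sigma^2}
+p\Big(\log\frac{\tilde\sigma}{\sigma}+\frac{\sigma^2}{2\tilde\sigma^2}-\frac12\Big).
\end{equation}
There is no converse in general, since $f_{\mu,\sigma}$ depends on $\mu$ only
through the law $\nu_\mu$ of $\mu(\eta)$. For example, $\mu_0(|2x-1|)$ is
continuous, gives the same density as $\mu_0$, and scrambles the latent order.
The reflection $x\mapsto1-x$ will preserve the prior as well, so recovery can only
be expected up to reflection. We measure the error in the latent order by
\[
\mathcal D_n=\min(d,1-d),\qquad
d=\binom n2^{-1}\#\{i<j:(\eta_i-\eta_j)(\eta_{0i}-\eta_{0j})<0\}.
\]

\section{The main theorems}\label{sec:main}

Each output receives the prior of \cite{zho17} on the original scale, with a
common length-scale as is usual in the GP-LVM.

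\begin{ass}\label{ass:prior}
Given $A$, $\mu=p^{-1/2}(W_1^A,\dots,W_p^A)$ with independent coordinates. The
density of $A$ is at least $c\exp\{-Ca(\log a)^C\}$ for all large $a$.
\end{ass}

\begin{ass}\label{ass:sigma}
Independently of $(A,\mu)$, either $\sigma$ or $\sigma^2$ has an inverse-gamma
distribution.
\end{ass}

Assumptions \ref{ass:dim}, \ref{ass:curve}, \ref{ass:prior} and \ref{ass:sigma}
are in force from now on. The posterior $\Pi(\cdot\mid Y)$ is the joint posterior
of $(\mu,\sigma,\eta_1,\dots,\eta_n)$. A statement holds \emph{with posterior
probability tending to one} if the $\E_0$-expectation of its posterior probability
tends to one. Put
\[
\gamma_*=1-\frac{3}{2\alpha+1}.
\]
The condition $\alpha>3$ is equivalent to $4/(2\alpha+1)<\gamma_*$.

\begin{thm}\label{thm:rec}
Let $4/(2\alpha+1)<\gamma<\gamma_*$. There are $t,c>0$ such that, with posterior
probability tending to one uniformly over $\mu_0\in\mathcal M(\alpha,M)$, there is
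a smooth strictly monotone $\psi:[0,1]\to\R$ with the following properties.
\begin{itemize}
\item[(a)] $\norm{\mu-\mu_0\circ\psi}_2\le n^{-\alpha/(2\alpha+1)}(\log n)^t$.
\item[(b)] For $\iota(x)=x$ or $\iota(x)=1-x$, we have
$\norm{\psi'-\iota'}_\infty\le n^{-c}$ and
\[
\norm{\psi-\iota}_\infty\le\big(p^{1/2}n^{-\alpha/(2\alpha+1)}+p^{-1/2}\big)(\log n)^t .
\]
\item[(c)] $|\psi(\eta_i)-\eta_{0i}|\le p^{-1/2}(\log n)^t$ for all but
$pn^{1/(2\alpha+1)}(\log n)^t=o(n)$ indices $i$, and $\mathcal D_n\le n^{-c}$.
\end{itemize}
\end{thm}

Up to logarithms, the rate in (a) is the minimax rate for regression on observed
$\eta_{0i}$ \cite{sto82}, and the rate in (c) is the precision with which $Y_i$
determines $\eta_{0i}$ when $\mu_0$ is known. The first rate is polynomially
smaller than the second. Parts (a) and (b) together show that $\mu$ converges to
$\mu_0$ or to its reflection.

\begin{thm}\label{thm:tear}
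Let $\gamma_*<\gamma<1$. There is $M$ depending only on $\alpha$ such that for
every $\delta>0$ there is a sequence $\mu_0=\mu_{0,n}\in\mathcal M(\alpha,M)$ for
which, with posterior probability tending to one,
\begin{itemize}
\item[(a)] $\norm{\mu-\mu_0\circ\psi}_2\ge n^{-\delta}$ for every monotone
$\psi:[0,1]\to\R$;
\item[(b)] $\mathcal D_n\ge n^{-\delta}$;
\item[(c)] nevertheless, $h(f_{\mu,\sigma},f_0)$ and
$\sup_{x\in[0,1]}\dist(\mu(x),\Gamma_0)$ are at most $n^{-(1-\gamma)/5}$.
\end{itemize}
\end{thm}

Thus the worst-case exponent in Theorem~\ref{thm:rec}(a) drops from
$\alpha/(2\alpha+1)$ to zero as $\gamma$ crosses $\gamma_*$. The curves in
Theorem~\ref{thm:tear} lie within $o(p^{-1/2})$ of a line segment, so their
geometry is not the source of the difficulty.

The threshold has a simple explanation. To fit the truth, each output needs
frequencies up to $\omega=n^{1/(2\alpha+1)}$, and the posterior then tolerates a
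squared Hellinger error of about $p\omega/n$. A bounded curve with these
frequencies has acceleration at most about $\omega^2$. Wherever it turns back, it
therefore deposits an excess mass of at least about $\omega^{-2}$. Such a
\emph{fold} is ruled out if $\omega^{-2}\gg p\omega/n$, which is the condition
$\gamma<\gamma_*$. Once folds are affordable they are preferred, because several
passes over one arc need only be correct on average and so occupy more prior
volume than a single pass.

\section{Auxiliary results}\label{sec:aux}

Throughout this section $\omega$ is of the order of a positive power of $n$, and
\begin{equation}\label{eq:stand}
\eps^2=p\omega/n,\qquad r=\tau_0\log n,\qquad
\omega^2\tau_0+\omega\eps^2=O(n^{-c}).
\end{equation}

Call a vector-valued function on $[0,1]$ \emph{tame} if it extends
holomorphically, with norm at most $n^C$, to the complex points within distance
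$1/(L\omega)$ of $[0,1]$. Derivatives of tame functions are tame. Given finitely
many tame functions, we cut $[0,1]$ into equal \emph{cells} whose length $\ell$ is
about one tenth of the smallest of these distances. Thus $1/\ell\le L\omega$.

\begin{lem}\label{lem:tame}
Let $g$ be tame, $I$ a cell, $v$ a constant vector, and $E$ a set with
$\omega|E|=O(n^{-c})$. On $I$, $g$ is within $\negl$ of a polynomial of degree
$\lceil\log^2n\rceil$, and
\begin{align}
\sup_I|g'|&\le L\omega\sup_I|g-v|+\negl,\label{eq:markov}\\
\ell\,\sup_I|g|^2&\le L\int_{I\setminus E}|g|^2+\negl.\label{eq:nik}
\end{align}
\end{lem}

\begin{proof}
By Cauchy's estimates, the Taylor polynomial $P$ of degree $d=\lceil\log^2n\rceil$
at the center of $I$ approximates $g$ and $g'$ to within $\negl$ on the complex
disc of radius $\ell$. Markov's inequality, applied to every linear functional of
$P$, gives $\sup_I|P'|\le2d^2\ell^{-1}\sup_I|P-v|$. This proves
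\eqref{eq:markov}. It also shows that $|P|\ge\frac12\sup_I|P|$ on a subinterval of
length $\ell/(4d^2)$. At least half of that subinterval lies outside $E$, which
proves \eqref{eq:nik}.
\end{proof}

Small ball bounds for $W^a$ up to logarithmic factors are given in \cite{vdv09}.
Theorem~\ref{thm:tear} requires the leading constant, which we obtain by a
Szeg\H{o}-type calculation in Appendix~\ref{app:ball}. For $0<\rho<1$ define
\[
H(a,\rho)=\frac1{2\pi}\int\Big(\log\frac1\rho-\frac{\xi^2}{8a^2}\Big)_+d\xi
=\frac{4\sqrt2}{3\pi}\,a\Big(\log\frac1\rho\Big)^{3/2}.
\]

\begin{lem}\label{lem:ball}
(i) If $n^c\le a\le n$, $n^{-C}\le\rho\le n^{-c}$, and $I$ is an interval with
$c\le|I|\le1$, then
\[
P\big(\sup_I|W^a|\le\rho\big)\ge\exp\{-(1+o(1))|I|H(a,\rho)\}.
\]
(ii) For all $a>0$, $0<\rho<1$, measurable $S\subset[0,1]$ and $u_j\in L_2(S)$,
\[
P\Big(\sum_{j\le k}\norm{W_j^a-u_j}_{L_2(S)}^2\le k\rho^2\Big)
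\le\exp\{ka-k|S|H(a,\rho)\}.
\]
\end{lem}

The next lemma follows the testing approach of \cite{ggv00}. The additional point
is that the data force $A\le L\omega$, which the prior on $A$ is too weak to do.

\begin{lem}\label{lem:contr}
Let $\mathcal K_n=\{K(f_0,f_{\mu,\sigma})\le C\eps^2\}$ and suppose that
$\Pi(\mathcal K_n)\ge e^{-Lp\omega}$. Then, with probability tending to one,
\begin{equation}\label{eq:evid}
\int\prod_{i=1}^n\frac{f_{\mu,\sigma}}{f_0}(Y_i)\,d\Pi\ \ge\
\Pi(\mathcal K_n)\,e^{-p\omega\log\log n}.
\end{equation}
Moreover, for suitable constants, the set
\[
\Pn=\{(\mu,\sigma):\ \mu\text{ is tame},\ 1/n\le\sigma\le C,\
h(f_{\mu,\sigma},f_0)\le L\eps\}
\]
has posterior probability tending to one.
\end{lem}

\begin{proof}
On $\mathcal K_n$, the positive part of $\sum_i\log(f_0/f_{\mu,\sigma})(Y_i)$ has
expectation at most $Cp\omega+1$. Jensen's and Markov's inequalities give
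\eqref{eq:evid}. We may therefore discard any set that has prior mass at most
$e^{-Lp\omega}$ for a sufficiently large $L$. Since $Lp\omega=o(n)$, we may also
discard any set that can be tested against $f_0$ with errors $e^{-cn}$.

The set $\{\sigma<1/n\}$ has prior mass at most $e^{-cn}$. The event
$\{|Y_1|\le M+2\sigma_0\}$ has probability tending to one under $f_0$. By
Anderson's inequality its probability tends to zero uniformly over $\sigma>C$, for
large $C$. Its empirical frequency is a test that discards $\{\sigma>C\}$.

By \eqref{eq:bilip}, one endpoint of $\Gamma_0$ has norm at least $1/(2M)$. Let
$e$ be its direction. The event $\{\ip e{Y_1}>1/(8M)\}$ has $f_0$-probability
bounded below, and $f_{\mu,\sigma}$-probability at most
$64M^2(\norm{\ip e\mu}_2^2+\tau^2)$. So we can discard
$\{\norm{\ip e\mu}_2\le c\}$. Given $A=a$, the process $\sqrt p\ip e\mu$ is
distributed as $W^a$, and \eqref{eq:quad} gives
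$\Pi(\norm{\ip e\mu}_2>c\mid A=a)\le e^{-c'pa}$. This discards $\{A>L\omega\}$.

The process $W^a$ extends to an entire function with
$\E|W^a(z)|^2=e^{4a^2(\operatorname{Im}z)^2}$. For $a\le L\omega$, the mean value
inequality shows that the supremum of $|\mu|$ within distance $1/(L\omega)$ of
$[0,1]$ has expectation at most $L\omega$. By Gaussian concentration it exceeds
$n$ with probability at most $e^{-cn^2}$. Hence we may assume $\mu$ tame.

Discretize $\sigma$ and the Taylor coefficients of $\mu$ on each cell. By
\eqref{eq:kl}, the remaining densities are covered by $e^{Lp\omega}$ Hellinger
balls of radius $1/n$. A ball at distance $s\ge\eps$ from $f_0$ can be tested
against $f_0$ with errors $e^{-cns^2}$ \cite[Section 7]{ggv00}. A union bound
discards $\{h>L\eps\}$.
\end{proof}

We next pass from densities to mixing measures. Inequalities in this direction
are familiar for mixtures in fixed dimension \cite{ngu13}. Here the noise vector
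has length of order one, but its projection in any fixed direction is of order
$\tau_0$.

\begin{lem}\label{lem:dec}
Let $(\mu,\sigma)\in\Pn$. There is a measurable $D:\R^p\to\R^p$ such that
$P(|D(z+\tau'Z)-z|>r)=\negl$ for all $z\in\mu([0,1])\cup\Gamma_0$ and
$\tau'\le C\tau_0$. For every Borel set $E$,
\begin{equation}\label{eq:prok}
\nu_\mu(E)\le3\nu_{\mu_0}(E^{2r})+L\eps^2,\qquad
\nu_{\mu_0}(E)\le3\nu_\mu(E^{2r})+L\eps^2 .
\end{equation}
The set $E_0=\{x:\dist(\mu(x),\Gamma_0)>2r\}$ has measure at most $L\eps^2$. Also
$\norm{\mu^{(j)}}_\infty\le L\omega^j$ for $j=0,1,2$, and
\begin{equation}\label{eq:tube}
\sup_x\dist(\mu(x),\Gamma_0)\le2r+L\eps^2\norm{\mu'}_\infty=O(n^{-c}).
\end{equation}
\end{lem}

\begin{proof}
The two curves have an $n^{-2}$-net of cardinality at most $n^C$. Let $D(y)$ be a
point of the net nearest to $y$. For a given net point at distance more than $r$
from $z$ to beat the net point nearest to $z$, one standard normal variable must
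exceed $c\log n$. A union bound proves the first claim. For any event the two
densities satisfy $P\le2P_0+2h^2$ and $P_0\le2P+2h^2$. Applying this to
$\{D(Y)\in E^r\}$ gives \eqref{eq:prok}, and hence the bound on $|E_0|$. Off $E_0$
we have $|\mu|\le C$, so \eqref{eq:nik} and \eqref{eq:markov} give the bounds on
$\mu^{(j)}$. Every $x$ is within $L\eps^2$ of a point outside $E_0$, which gives
\eqref{eq:tube}.
\end{proof}

For the next two lemmas, assume the conditions of Theorem~\ref{thm:rec} and take
$\omega=n^{1/(2\alpha+1)}$. Then
\begin{equation}\label{eq:window}
\omega^2(\tau_0+\eps^2)=O(n^{-c}),\qquad \omega^{-\alpha}=\eps/\sqrt p=o(\tau_0).
\end{equation}
Multiply $\mu_0$ by a fixed smooth cutoff equal to one on $[-2,3]$. Convolve the
result with $\omega\chi(\omega\,\cdot)$, where $\hat\chi$ is smooth, even,
supported in $[-1,1]$ and equal to one near zero. This gives an entire function
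$\mu_*$ such that
\begin{equation}\label{eq:star}
\sup_{[-1,2]}|\mu_*^{(j)}-\mu_0^{(j)}|\precsim\omega^{j-\alpha},\qquad
\sup_{|\operatorname{Im}z|\le1/\omega}|\mu_*^{(j)}(z)|\le C\qquad(0\le j\le3),
\end{equation}
and $\norm{\mu_*}_{\mathbb H^a}^2\precsim\omega$ for $a\in[\omega,2\omega]$. Put
$f_*=f_{\mu_*,\sigma_0}$. By \eqref{eq:kl}, $h(f_{\mu,\sigma},f_*)\le L\eps$ on
$\Pn$. We include $\mu_*([0,1])$ among the curves used to define $D$.

Bound \eqref{eq:bilip} persists, with a smaller constant, for $\mu_*$ on
$[-c,1+c]$. Hence each $y$ in a fixed neighbourhood of $\Gamma_0$ has a unique
nearest point $\mu_*(\pi(y))$ on this arc. The number $t=\pi(y)$ solves
$\ip{y-\mu_*(t)}{\mu_*'(t)}=0$, and implicit differentiation shows that the first
two derivatives of $\pi$ are bounded independently of $p$. By \eqref{eq:tube} we
may define
\[
\psi=\pi\circ\mu,\qquad \Delta=\mu-\mu_*\circ\psi .
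\]

\begin{lem}[No folds]\label{lem:fold}
Let $(\mu,\sigma)\in\Pn$. After replacing $\mu(x)$ by $\mu(1-x)$ if necessary,
\[
\tfrac1{12}\le\psi'\le L,\qquad |\psi(0)|+|\psi(1)-1|\le L(\tau_0+\eps^2),\qquad
\norm\Delta_\infty\le L\tau_0,
\]
and $\psi$ and $\Delta$ are tame.
\end{lem}

\begin{proof}
If $|\mu(x)-\mu_0(t)|\le2r$, then $|\psi(x)-t|\le Cr$. So \eqref{eq:prok} implies,
for every interval $J$,
\begin{equation}\label{eq:occ}
|\psi^{-1}(J)|\le3|J|+Cr+L\eps^2,\qquad
|J\cap[0,1]|\le3|\psi^{-1}(J)|+Cr+L\eps^2 .
\end{equation}
We have $|\psi''|\precsim|\mu''|+|\mu'|^2\le L\omega^2$. Suppose
$|\psi'(x)|<1/12$ for some $x$. Then $|\psi'|\le1/6$ on an interval of length
$u=1/(L\omega^2)$. Applying \eqref{eq:occ} to the image of this interval gives
$u\le u/2+Cr+L\eps^2$, contrary to \eqref{eq:window}. Thus, after reflection,
$\psi'\ge1/12$.

Let $V=\norm{\mu'}_\infty$. By \eqref{eq:tube}, both $|\Delta|$ and the distance
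of $\psi$ from $[0,1]$ are at most $Cr+L\eps^2V$. For a cell $I$, the second
inequality in \eqref{eq:occ} with $J=\psi(I)$ now shows that $\psi$, and hence
$\mu$, oscillates on $I$ by at most $C\ell+L\eps^2V$. By \eqref{eq:markov},
$V\le L+L\omega\eps^2V$, so $V\le L$ and $\psi'\le L$. This also bounds the amount
by which $\psi$ overshoots $[0,1]$. The amount by which it falls short is bounded
by \eqref{eq:occ}, applied to the intervals that it misses.

Fix $x\in[0,1]$. Repeated use of Markov's inequality on the Taylor polynomial of
$\mu$, together with $V\le L$, gives $|\mu(z)-\mu(x)|=o(1/\omega)$ for complex $z$
with $|z-x|\le1/(L\omega)$, if this last $L$ is large enough. For such $z$,
consider
\[
F(t)=\sum_{j=1}^p\{\mu_j(z)-\mu_{*j}(t)\}\mu_{*j}'(t)
\]
on the disc $|t-\psi(x)|\le1/\omega$. By \eqref{eq:star},
$F'=-|\mu_*'(\psi(x))|^2+o(1)$ there, and $F(\psi(x))=o(1/\omega)$. By Rouch\'e's
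theorem $F$ has exactly one zero in the disc. This zero is holomorphic in $z$ and
extends $\psi$. Hence $\psi$ and $\Delta$ are tame. Finally $|\Delta|\le3r$ off
$E_0$, so $\norm\Delta_\infty\le L\tau_0$ by \eqref{eq:nik}.
\end{proof}

The following lemma is a converse to \eqref{eq:kl} on $\Pn$. It improves the bound
on $\Delta$ by the factor $\eps$.

\begin{lem}[Inversion]\label{lem:inv}
In the setting of Lemma~\ref{lem:fold},
\[
\norm\Delta_2\le L\eps\tau_0,\qquad \norm{\psi'-1}_2\le L\eps,\qquad
\norm{\psi'-1}_\infty\le L\eps\sqrt\omega .
\]
\end{lem}

\begin{proof}
Put $\theta=\sigma^2/\sigma_0^2\le C$. Consider the tame function
$g=(\Delta/\tau_0,\ \psi'-1,\ \theta-1)$, and let $\bar g(x)$ be the supremum of
$|g|$ over the cell of $x$ and the adjacent cells. We bound $g(x)$ through three
local moments of the data.

\emph{Local moments.} Choose $R=L\tau_0$ with $R\ge(r+\norm\Delta_\infty)\log n$.
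Choose $C_1$ such that $|\mu_*(t')-\mu_*(t)|\ge2R$ whenever $|t'-t|\ge C_1R$. Let
$X_0$ be the set of $x$ for which $T_x=[\psi(x)-C_1R,\psi(x)+C_1R]$ is contained
in $[0,1]\cap\psi([0,1])$. By Lemma~\ref{lem:fold}, the complement of $X_0$ has
measure at most $L(\tau_0+\eps^2)$.

Fix $x\in X_0$, and put $t=\psi(x)$ and $w=1/\psi'(x)$. Let $v$ be the unit tangent
of $\mu_*$ at $t$. Write $\Delta(x)=a\tau_0u$, where $u\perp v$ is a unit vector
and $0\le a\le L$. Define
\[
S(y)=\ip v{y-\mu_*(t)}/\tau_0,\qquad X(y)=\ip u{y-\mu_*(t)}/\tau_0,\qquad
B_x=\{y:|D(y)-\mu_*(t)|\le R\},
\]
and, for $k=0,1,2$,
\[
G_k(y)=\phi(S(y))\,X(y)^k\,1\{y\in B_x,\ |X(y)|\le2R/\tau_0\}.
\]
Let $m_k(a,\theta)$ be the $k$th moment of $\mathrm N(a,\theta)$. If $z=\mu(x')$
and $t'=\psi(x')$, then
\begin{equation}\label{eq:G}
\E\, G_k(z+\tau Z)=\phi_{\sqrt{1+\theta}}(S(z))\,m_k(X(z),\theta)\,1\{t'\in T_x\}+\negl .
\end{equation}
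Indeed, with both indicators removed this is an exact Gaussian integral, because
$u\perp v$. If $t'\notin T_x$, the indicator in $G_k$ is zero with probability
$1-\negl$. If $|z-\mu_*(t)|\le R/2$, it is one with probability $1-\negl$. In the
remaining case, the component of $z-\mu_*(t)$ orthogonal to $v$ is $o(R)$. Then
$|S(z)|\ge R/(4\tau_0)$ and both sides are $\negl$. The same formula holds for
$z=\mu_*(t')$ and noise level $\tau_0$, with $\theta=1$.

\emph{Integration along the curves.} On $T_x$, substitute $s=S(\mu_*(t'))$. Since
$\mu_*''$ is bounded, $dt'=\tau_0|\mu_*'(t)|^{-1}j(s)\,ds$ with
$j(s)=1+O(L\tau_0)$, and $X_*(s):=X(\mu_*(t'))=O(L\tau_0)$. Define
\[
F_k(w,a,\theta)=w\int\phi_{\sqrt{1+\theta}}(s)\,m_k(a+X_*(s),\theta)\,j(s)\,ds .
\]
The range of integration contains $[-\log n,\log n]$. Therefore the gradient of
$F_k(w,a,\theta)-w\,m_k(a,\theta)$ is $O(L\tau_0)$ on
$[0,12]\times[0,L]\times[0,C]$. Integrating \eqref{eq:G} gives
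\begin{align*}
\frac{|\mu_*'(t)|}{\tau_0}\int G_kf_*&=F_k(1,0,1)+\negl,\\
\frac{|\mu_*'(t)|}{\tau_0}\int G_kf_{\mu,\sigma}&=F_k(w,a,\theta)
+O(L\omega\tau_0\,\bar g(x))+\negl .
\end{align*}
In the second line we replaced $\Delta(x')/\tau_0$ and $1/\psi'(x')$ by their
values at $x$. The stated error follows from $|x'-x|\le L\tau_0$ and
\eqref{eq:markov}.

\emph{Comparison.} Put
$e(x)^2=\tau_0^{-1}\int_{B_x}(\sqrt{f_{\mu,\sigma}}-\sqrt{f_*})^2$. Both densities
give $B_x$ mass at most $L\tau_0$, and $|G_k|\le L$. By Cauchy--Schwarz,
$|\int G_k(f_{\mu,\sigma}-f_*)|\le L\tau_0e(x)$. It follows that each of
\[
|w-1|,\qquad |wa|,\qquad |w(a^2+\theta)-1|
\]
is at most $Le(x)+L\omega\tau_0\bar g(x)+\negl$. Since $w\ge1/L$ and $a\le L$, the
same bound holds for $|g(x)|$. Each $y$ belongs to $B_x$ only for a set of $x$ of
measure at most $L\tau_0$, so $\int_{X_0}e^2\le L\eps^2$. By \eqref{eq:nik},
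\[
\int_0^1\bar g^2\le L\int_{X_0}|g|^2+\negl
\le L\eps^2+L(\omega\tau_0)^2\int_0^1\bar g^2 .
\]
The last term can be absorbed, giving $\norm{\bar g}_2\le L\eps$. As $\bar g$ is
constant on cells, also $\norm{\bar g}_\infty\le L\eps\sqrt\omega$.
\end{proof}

We return to a general $\omega$ satisfying \eqref{eq:stand}. To treat the latent
variables, let $Q=Q_{\mu,\sigma}$ be the following law of $(Y,\eta,\eta_0)$. Draw
$Y$ from $f_{\mu,\sigma}$. Given $Y$, draw independently $\eta$ from its
conditional law under $(\mu,\sigma)$ and $\eta_0$ from its conditional law under
$(\mu_0,\sigma_0)$.

\begin{lem}\label{lem:lat}
For $(\mu,\sigma)\in\Pn$, under $Q$ the variable $\eta$ is uniform, the law of
$\eta_0$ is within $L\eps$ of uniform in total variation, and
$Q(|\mu(\eta)-\mu_0(\eta_0)|>2r)\le L\eps^2$. Under the hypothesis of
Lemma~\ref{lem:contr}, for any events $B_{\mu,\sigma}$ concerning
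$(\eta_i,\eta_{0i})_{i\le n}$,
\begin{equation}\label{eq:tilt}
\E_0\Pi\big((\mu,\sigma)\in\Pn,\ B_{\mu,\sigma}\mid Y\big)
\le o(1)+e^{Lp\omega}\sup_{\Pn}Q_{\mu,\sigma}^n(B_{\mu,\sigma}),
\end{equation}
where $L$ does not depend on the events.
\end{lem}

\begin{proof}
Under $Q$, the pair $(\eta,Y)$ follows the model. The law of $(\eta_0,Y)$ is at
Hellinger distance $h(f_{\mu,\sigma},f_0)$ from the true joint law. So by
Lemma~\ref{lem:dec}, $D(Y)$ is within $r$ of both $\mu(\eta)$ and $\mu_0(\eta_0)$,
except with probability $L\eps^2$. For \eqref{eq:tilt}, bound the denominator in
Bayes' formula by \eqref{eq:evid}. The expectation of the numerator is
$\int_{\Pn}Q_{\mu,\sigma}^n(B_{\mu,\sigma})\,d\Pi$.
\end{proof}

The last lemma constructs a path that folds repeatedly while leaving the uniform
distribution almost unchanged. It is proved in Appendix~\ref{app:path}.

\begin{lem}\label{lem:path}
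Fix an integer $N\ge1$. For all large $B$ there is a smooth $m:[0,1]\to[0,1]$ with
the following properties.
\begin{itemize}
\item[(i)] $m(x)=x$ on $[0,1/2]$ and near $1$, and $m\ge1/2$ on $[1/2,1]$.
\item[(ii)] For uniform $\eta$, the density $w$ of $m(\eta)$ satisfies
$K(1_{[0,1]},w)\precsim B^{-2}\log B$.
\item[(iii)] On some interval $J\subset[0.5,0.9]$ with $|J|\ge1/20$, $m$ has
period $|J|/N$.
\item[(iv)] $\norm{m^{(j)}}_\infty\le C_{j,\upsilon}B^{(1+\upsilon)j}$ for all
$j\ge1$ and $\upsilon>0$.
\end{itemize}
\end{lem}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:rec}}

Take $\omega=n^{1/(2\alpha+1)}$. By \eqref{eq:kl} and \eqref{eq:star},
$\mathcal K_n$ contains the set where
$\norm{\mu-\mu_*}_\infty\le\omega^{-\alpha}$ and $|\sigma-\sigma_0|\le1/n$.
Restrict to $A\in[\omega,2\omega]$, apply \eqref{eq:cm}, and apply
Lemma~\ref{lem:ball}(i) to each coordinate. This gives
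$\Pi(\mathcal K_n)\ge e^{-Lp\omega}$, so by Lemma~\ref{lem:contr} the posterior
concentrates on $\Pn$.

On $\Pn$, the map $\psi=\pi\circ\mu$ is strictly monotone by Lemma~\ref{lem:fold}.
Lemma~\ref{lem:inv} gives
\[
\norm{\mu-\mu_0\circ\psi}_2\le\norm\Delta_2+C\omega^{-\alpha}
\le L\sqrt{\omega/n}=Ln^{-\alpha/(2\alpha+1)},
\]
which is (a). Part (b) follows from the bounds on $\psi'-1$ and on $\psi(0)$ in
these two lemmas, since $\eps=p^{1/2}n^{-\alpha/(2\alpha+1)}$.

For (c), recall that $|\mu(\eta_i)-\mu_0(\eta_{0i})|\le2r$ implies
$|\psi(\eta_i)-\eta_{0i}|\le Cr$. Under $Q^n$, the number of indices violating the
first inequality is binomial with mean at most $Lp\omega$. It exceeds $k$ with
probability at most $2^{-k}$ when $k$ is at least six times the mean. Taking
$k=Lp\omega$ with $L$ large in \eqref{eq:tilt} proves the first claim. Among the
other indices, all pairs with $|\eta_{0i}-\eta_{0j}|>2Cr$ are ordered correctly, up
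to a common reflection. The expected fraction of pairs with
$|\eta_{0i}-\eta_{0j}|\le2Cr$ is $O(r)$. Hence $\mathcal D_n\le L(\eps^2+\tau_0)$
with posterior probability tending to one. All constants depend on $\mu_0$ only
through $\alpha$ and $M$. \qed

\subsection{Proof of Theorem \ref{thm:tear}}

We show that the ordered transfer functions in $\Pn$ have much less prior mass than
$\mathcal K_n$. Comparison of prior masses is the usual route to posterior lower
bounds \cite{cas08}. Here the two log-masses have the same order, and we compare
their leading constants. It suffices to treat $\delta\le(1-\gamma)/10$ and to prove
(a) and (b) with $3\delta$ in place of $\delta$.

\medskip\noindent\textbf{Step 1: the true curve.}
For a small $\kappa>0$ put
\[
\omega=(n/p)^{1/3}n^\kappa,\qquad \eps^2=p\omega/n=\omega^{-2}n^{3\kappa},\qquad
\rho=\sqrt{\omega/n}=\eps/\sqrt p .
\]
Since $\gamma>\gamma_*>4/(2\alpha+1)$, we can choose $\kappa<\delta/12$ so that
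$\rho\omega^\alpha$ and $\omega^2\tau_0$ are $O(n^{-c})$ and
$\eps^2\le\omega^{-7/4}$. In particular \eqref{eq:stand} holds. Define
\[
a_*=\frac{\omega}{\sqrt{8\log(1/\rho)}},\qquad H_*=H(a_*,\rho)\asymp\omega\log n,
\qquad q=\lim_{n\to\infty}\frac{H(1,\rho/\sqrt\eps)}{H(1,\rho)}<1 .
\]
Fix $c_1=(1-q)/100$ and $\zeta=c_1/4$.

Let $e_1,\dots,e_k$ be the members of the real orthonormal trigonometric basis of
$L_2[0,1/2]$ with angular frequency at most $\omega$. Then $k\sim\omega/(2\pi)$,
$k=o(p)$, and $\sum_ie_i^2=2k$. Let $0\le\chi_0\le1$ be a fixed smooth function
supported in $[0,1/2]$ and equal to one there outside a set of measure
$\zeta/100$. Let $s_0$ be a fixed smooth nondecreasing function that equals the
identity on $[0,1]$ and is constant near $\pm\infty$. With
$b=\rho\exp\sqrt{\log n}$, set
\[
\mu_0=(s_0,\mu_{0\perp}),\qquad
\mu_{0\perp}=bk^{-1/2}\chi_0\cdot(e_1,\dots,e_k,0,\dots,0)\in\R^{p-1}.
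\]
The $C^\alpha$ norm of $\mu_{0\perp}$ is $O(b\omega^\alpha)=o(1)$, so
$\mu_0\in\mathcal M(\alpha,M)$ with $M$ depending only on $\alpha$. Also
$|\mu_{0\perp}|\le\sqrt2\,b=o(\tau_0)$.

\medskip\noindent\textbf{Step 2: the prior mass of folded curves.}
We claim that
\begin{equation}\label{eq:foldmass}
\Pi(\mathcal K_n)\ge\exp\{-(1-c_1)pH_*\}.
\end{equation}
Take $m$ and $J$ from Lemma~\ref{lem:path}, with $N\ge2/(1-q)$ and
$B=\omega n^{-\kappa}$. By (i), $\mu_0\circ m=(m,\mu_{0\perp})$. Let
$(1+\zeta)a_*\le a\le(1+2\zeta)a_*$. Extend $m$ to $\R$ by the identity times a
smooth cutoff. Remove the frequencies above $a$ from $m$, and those above
$(1+\zeta/2)\omega$ from $\mu_{0\perp}$. By (iv) with $\upsilon$ small, and by the
smoothness of $\chi_0$, the resulting function $\tilde\mu$ is uniformly within
$\negl$ of $\mu_0\circ m$. Since $e^{\omega^2/(4a_*^2)}=\rho^{-2}$,
\[
\norm{\tilde\mu}_{\mathbb H^a}^2\precsim
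a+ab^2\rho^{-2(1+\zeta/2)^2/(1+\zeta)^2}\precsim\omega .
\]

Consider the $\mu$ for which every coordinate $W$ of $\sqrt p\,(\mu-\tilde\mu)$
satisfies
\begin{equation}\label{eq:three}
\sup_{[0,1]\setminus J}|W|\le\rho,\qquad \sup_J|W|\le\frac{\rho}{\sqrt\eps},\qquad
\sup_{x\in J_1}\Big|\frac1N\sum_{i=0}^{N-1}W\Big(x+\frac{i|J|}N\Big)\Big|\le\rho,
\end{equation}
where $J_1$ is the first period in $J$. For $W=W^a$, the average in the third
condition is a stationary process with spectral density at most $\hat c_a$. By
Anderson's inequality its small ball probability is at least that of $W^a$. By the
correlation inequality and Lemma~\ref{lem:ball}(i), minus the logarithm of the
probability that $W^a$ satisfies \eqref{eq:three} is at most
\[
(1+o(1))\Big(1-|J|+q|J|+\frac{|J|}N\Big)H(a,\rho)
\le(1+2\zeta+o(1))\Big(1-\frac{1-q}{40}\Big)H_*\le(1-\tfrac32c_1)H_* .
\]
The shift \eqref{eq:cm}, the restriction on $A$, and the restriction
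$|\sigma-\sigma_0|\le n^{-2}$ together cost a factor $e^{-Cp\omega}$. So
\eqref{eq:foldmass} follows once we show that all these $(\mu,\sigma)$ lie in
$\mathcal K_n$.

Compare the joint law of $(m(\eta),Y)$ under the model with that of $(\eta_0,Y)$
under the truth. By (ii), the first components contribute
$O(B^{-2}\log B)=o(\eps^2)$ to the divergence. For the conditional laws, suppose
first that $\sigma=\sigma_0$. Given $m(\eta)=t$, let
$V=\{\mu(\eta)-\mu_0(t)\}/\tau_0$, and write $\E_V$ for expectation over this
conditional law. By \eqref{eq:three}, $|V|\precsim\sqrt\eps$. Points of $J$ that
differ by a period have the same conditional weight, so \eqref{eq:three} also gives
$|\E_VV|\precsim\eps$. The conditional divergence equals
$\E\{\Lambda-1-\log\Lambda\}$, where
\[
\Lambda=\E_V\exp\{\ip ZV-|V|^2/2\}.
\]
By Jensen's inequality $\log\Lambda\ge\ip Z{\E_VV}-C\eps$, so the event
$\{\Lambda<1/2\}$ contributes $\negl$. On its complement
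$\Lambda-1-\log\Lambda\le(\Lambda-1)^2$. With $V'$ an independent copy of $V$,
\[
\E(\Lambda-1)^2=\E e^{\ip V{V'}}-1\le|\E_VV|^2+\sup|V|^4\precsim\eps^2 .
\]
Changing $\sigma$ by $n^{-2}$ changes the conditional divergence by $O(1/n)$,
because $\log\Lambda$ is Lipschitz in $Z$ with constant $\sup|V|\le1$. This proves
\eqref{eq:foldmass}. Lemma~\ref{lem:contr} now applies, and together with
\eqref{eq:tube} it gives part (c).

\medskip
Write $\mu=(\mu_1,\mu_\perp)$ and let
$\mathcal O_n=\Pn\cap\{\norm{\mu_1-\id}_2\le n^{-\delta}\}$. In Steps 3--6 we prove
\begin{equation}\label{eq:ordmass}
\Pi(\mathcal O_n)\le\exp\{-(1-2\zeta)pH_*\}.
\end{equation}
We condition on $A=a$ and on a value of $(\mu_1,\sigma)$ that occurs in
$\mathcal O_n$. The coordinates of $\sqrt p\,\mu_\perp$ are then still independent
copies of $W^a$.

\medskip\noindent\textbf{Step 3: an ordered curve is mostly a single pass.}
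For any union $E$ of $F$ intervals, \eqref{eq:prok} gives
\begin{equation}\label{eq:occ2}
|\mu_1^{-1}(E)|\le3|E|+12Fr+L\eps^2 .
\end{equation}
Choose $u=1/(L\omega^2)$ so that $u\norm{\mu_1''}_\infty\le1/24$. Take a maximal
$2u$-separated subset of $\{|\mu_1'|\le1/24\}$, with $F$ points. Next to each point
lies an interval of length $u$ whose image has length at most $u/12$, and these
intervals do not overlap. Since $r=o(u)$, \eqref{eq:occ2} gives
$F\le L\eps^2/u\le Ln^{3\kappa}$.

Remove the $2u$-neighbourhoods of these points. At most $F+1$ intervals remain, and
on each of them $|\mu_1'|>1/24$. Put $\vartheta=n^{-\delta/2}$. At distance at least
$\vartheta$ from the ends of such an interval, $|\mu_1(x)-x|\le\vartheta$.
Otherwise monotonicity would give $|\mu_1-\id|>\vartheta/2$ on an interval of length
$\vartheta/2$ on one side of $x$, contradicting $\norm{\mu_1-\id}_2\le\vartheta^2$.

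Trim $3\vartheta$ from both ends of each interval and call what is left a
\emph{run}. The runs have total length at least $1-n^{-\delta/4}$. Their images lie
in $[0,1]$ and are at distance at least $\vartheta$ from each other. The number of
cells not contained in a run is $O(\omega n^{-c})$.

\medskip\noindent\textbf{Step 4: a linear constraint on $\mu_\perp$.}
Put $\beta=\omega^{-3/2}$ and $\Psi(s)=\beta^{-1}P(|s-\tau Z_1|\le\beta/2)$, where
$Z_1\sim\mathrm N(0,1)$. Then $\int\Psi=1$, $\Psi\le1/\beta$, $\Psi\ge1/(2\beta)$ on
$|s|\le\beta/4$, and $\Psi=\negl$ on $|s|\ge\beta$. Define
\[
(Tg)(s)=\int_0^1\Psi(s-\mu_1(x))\,g(x)\,dx,\qquad s\in[0,1].
\]
This operator depends only on $(\mu_1,\sigma)$. By \eqref{eq:occ2}, $T1\le C$, so
$T$ has norm at most $C$ on $L_2$. We claim that on $\mathcal O_n$
\begin{equation}\label{eq:lin}
\norm{T\mu_\perp-\mu_{0\perp}}_2\le L\rho .
\end{equation}
Off $E_0$ we have $|\mu_\perp|\le3r$, so $\norm{\mu_\perp}_\infty\le L\tau_0$ by
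\eqref{eq:nik}. For a unit vector $v\in\R^{p-1}$, let
$G(y)=\beta^{-1}1\{|y_1-s|\le\beta/2\}\ip v{y_\perp}$, with the last factor
truncated at a sufficiently large level $L\tau_0$. Its mean under $f_{\mu,\sigma}$
is $\ip v{T\mu_\perp(s)}+\negl$. Its mean under $f_0$ is
$\ip v{\mu_{0\perp}(s)}+O(b\omega\beta)$, and $b\omega\beta\le\rho$. The slab
$\{|y_1-s|\le\beta/2\}$ has mass at most $C\beta$ under both densities. Taking the
supremum over $v$, Cauchy--Schwarz gives
\[
|T\mu_\perp(s)-\mu_{0\perp}(s)|^2\le C\rho^2+\frac{L\tau_0^2}{\beta}
\int_{|y_1-s|\le\beta/2}\big(\sqrt{f_{\mu,\sigma}}-\sqrt{f_0}\big)^2 .
\]
Integration over $s$ proves \eqref{eq:lin}. Call $\mu_\perp$ \emph{admissible} if
it is tame, with the constants of $\Pn$, and satisfies \eqref{eq:lin}.

\medskip\noindent\textbf{Step 5: the case $a\le(1-\zeta)a_*$.}
Fix an interval $I^+$ of length $(1+\zeta/8)/2$ and a smooth $0\le\chi_1\le1$
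supported in $I^+$ and equal to one near $[0,1/2]$. Let $\mathcal V$ be the space
of trigonometric polynomials on $I^+$ with frequencies at most $(1-\zeta/4)\omega$.
Then $\dim\mathcal V\le(1-\zeta/8)k$. Let $\mathcal Rg$ be the residual of $\chi_1g$
after orthogonal projection on $\mathcal V$ in $L_2(I^+)$.

Put $\Omega=(1-\zeta/2)\omega$. We have $\norm{\mathcal Re^{i\xi\cdot}}=\negl$
uniformly over $|\xi|\le\Omega$. Split $W^a$ into its independent parts with
frequencies below and above $\Omega$, and note that
$e^{-\Omega^2/(4a^2)}\le\rho^{2+2\zeta}$. The covariance of $\mathcal RW^a$
therefore has trace $O(\rho^{2+2\zeta})$, and its operator norm is at most
$\hat c_a(\Omega)+\negl\le L\rho^{2+2\zeta}/\omega$. By \eqref{eq:quad},
\[
P\big(\norm{\mathcal R\mu_\perp}_{L_2(I^+)}>\rho\big)
\le\exp\{-p\omega\rho^{-2\zeta}/L\}\le e^{-pH_*}.
\]

Suppose that $\mu_\perp$ is admissible and
$\norm{\mathcal R\mu_\perp}_{L_2(I^+)}\le\rho$. For $s\in[0,1/2]$, split the
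integral defining $T\mu_\perp(s)$ into three parts. On $[0,1/2+2\vartheta]$,
$\mu_\perp$ is within $\rho$ in $L_2$ of a function with all coordinates in
$\mathcal V$. To the right of this interval, the cells contained in runs contribute
$\negl$. On the other $O(\omega n^{-c})$ cells, $\mu_\perp$ is within $\negl$ of a
piecewise polynomial whose coordinates lie in a space of dimension $o(\omega)$. By
\eqref{eq:lin}, $\mu_{0\perp}$ is therefore within $L\rho$ in $L_2[0,1/2]$ of a
function whose coordinates all lie in one space $\mathcal V'$ of dimension at most
$(1-\zeta/9)k$.

However, $\sum_i\dist(e_i,\mathcal V')^2\ge k-\dim\mathcal V'\ge\zeta k/9$. Allowing
for the cutoff $\chi_0$, the distance from $\mu_{0\perp}$ to any such function is at
least $b(\sqrt{\zeta/9}-\sqrt{\zeta/50})$. This exceeds $L\rho$ for every power of
$\log n$, a contradiction. So in this case $\mu_\perp$ is admissible with
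probability at most $e^{-pH_*}$.

\medskip\noindent\textbf{Step 6: the case $a>(1-\zeta)a_*$.}
Call a cell $I$ \emph{good} if it lies in a run and
$|\mu_1(I)|\le(\log n)^4/\omega$. Cells in runs have non-overlapping images in
$[0,1]$, so there are at most $2\omega/(\log n)^4$ other cells. The union $S$ of the
good cells thus has $|S|\to1$. By \eqref{eq:markov}, $1/24\le|\mu_1'|\le L$ on $S$.

Let $g$ be tame, and let $x$ lie in a good cell $I$ at distance at least $24\beta$
from its ends. Every $x'\in S$ with $|\mu_1(x')-\mu_1(x)|\le\beta$ lies in the same
run, and hence within $24\beta$ of $x$. Therefore
\[
T(1_Sg)(\mu_1(x))=c_x\,g(x)+O\big(\beta\sup_I|g'|\big)+\negl,\qquad
c_x=\int_I\Psi(\mu_1(x)-\mu_1(x'))\,dx'\ge\frac1L .
\]
Square, integrate over these $x$, and use \eqref{eq:markov} and \eqref{eq:nik}:
\[
\ell\sup_I|g|^2\le L\int_{\mu_1(I)}|T(1_Sg)|^2+L(\beta\omega)^2\,\ell\sup_I|g|^2+\negl .
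\]
The middle term can be absorbed. Summing over the good cells gives
\begin{equation}\label{eq:coerc}
\norm g_{L_2(S)}\le L\norm{T(1_Sg)}_2+\negl .
\end{equation}

Now discretize the Taylor coefficients of $\mu_\perp$ on the cells outside $S$. Each
such cell allows $\exp(Cp\log^3n)$ possibilities. This partitions the admissible
functions into $e^{o(p\omega)}$ classes, within each of which any two functions
differ by at most $1/n$ outside $S$. If $g$ is such a difference, then
$\norm{T(1_Sg)}_2\le L\rho$ by \eqref{eq:lin}, and so $\norm g_{L_2(S)}\le L\rho$ by
\eqref{eq:coerc}. By Lemma~\ref{lem:ball}(ii), $\mu_\perp$ is admissible with
probability at most
\[
\exp\{o(p\omega)+pa-(p-1)|S|H(a,L\rho)\}\le\exp\{-(1-\zeta-o(1))pH_*\}.
\]
Together with Step 5, this proves \eqref{eq:ordmass}.

\medskip\noindent\textbf{Step 7: conclusion.}
By \eqref{eq:evid}, \eqref{eq:foldmass} and \eqref{eq:ordmass},
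\[
\E_0\Pi(\mathcal O_n\mid Y)\le o(1)+\exp\{-c_1pH_*/2+p\omega\log\log n\}\to0 .
\]
The posterior is invariant under reflection. Hence, with posterior probability
tending to one, $(\mu,\sigma)\in\Pn$ and
\begin{equation}\label{eq:far}
\norm{\mu_1-\id}_2>n^{-\delta},\qquad \norm{\mu_1-(1-\id)}_2>n^{-\delta}.
\end{equation}

On $\Pn$ we have $|\mu_1|\le L$. Clipping the first coordinate of $Y$ to $[-L,L]$
shows that the law of $\mu_1(\eta)$ is within $C\tau_0+L\sqrt\eps=o(n^{-\delta})$ of
uniform in the quadratic Wasserstein distance. For nondecreasing $g$,
$\norm{g-\id}_2$ equals the Wasserstein distance between the law of $g(\eta)$ and
the uniform law. The triangle inequality then gives
$\norm{\mu_1-\id}_2\le2\norm{\mu_1-g}_2+o(n^{-\delta})$. The analogous bound with
$1-\id$ holds for nonincreasing $g$. Taking $g=s_0\circ\psi$, \eqref{eq:far} yields
$\norm{\mu-\mu_0\circ\psi}_2\ge n^{-\delta}/3$ for every monotone $\psi$. This
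proves (a).

For (b), let $(\eta,\eta_0)$ and $(\eta',\eta_0')$ be independent under $Q$, and let
$d_Q$ be the probability that they are discordant. Let $F_Q$ be the distribution
function of $\eta_0$. Averaging $1\{\eta'<\eta\}-1\{\eta_0'<\eta_0\}$ over the primed
pair shows that $\E_Q|\eta-F_Q(\eta_0)|\le d_Q$. By Lemma~\ref{lem:lat},
\[
\norm{\mu_1-\id}_2^2\le L\,\E_Q|\mu_1(\eta)-\eta|\le L(d_Q+r+\eps).
\]
So \eqref{eq:far} implies $d_Q\ge n^{-2\delta}/L$, and by reflection
$1-d_Q\ge n^{-2\delta}/L$. Hoeffding's inequality for $U$-statistics gives
$Q^n(\mathcal D_n<n^{-3\delta})\le2\exp(-n^{1-4\delta}/L)$. Since
$\eps^2=O(n^{-4\delta-c})$, this beats the factor $e^{Lp\omega}$ in \eqref{eq:tilt},
which proves (b). \qed

\section{Discussion}\label{sec:disc}

Smoothness of the prior can replace a shape constraint, because a smooth curve
cannot turn back without leaving a trace in the density. This protection ends when
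the cost of fitting $p$ outputs exceeds the cost of that trace. Beyond the
threshold, a good fit to the data distribution does not certify the latent order.
Theorem~\ref{thm:rec} also suggests a remedy: fit the model to a smaller number of
outputs, lying in the stated range, whose rescaled curve still satisfies
Assumption~\ref{ass:curve}.

Only the upper limit on $\gamma$ is shown to be sharp. The lower limit
$\gamma>4/(2\alpha+1)$ is used in Lemma~\ref{lem:fold} to keep the noise from
blurring a fold, and we do not claim that it is optimal. The boundary case
$\gamma=\gamma_*$ and smoothness $\alpha\le3$ are not covered.
Theorem~\ref{thm:tear} is a worst-case statement. It uses a curve with one part
rough enough to determine the length-scale and another part simple enough to be
traversed repeatedly. With two or more latent variables, a map without folds need
not be injective, and a further argument would be required.

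\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ball}}\label{app:ball}

(i) Write $W^a$ as the convolution of white noise with
$(4a^2/\pi)^{1/4}e^{-2a^2x^2}$. Enlarge $I$ by $a^{-1/2}$ on each side to get $I^+$,
and replace the noise by the periodic extension of its restriction to $I^+$. In the
real orthonormal trigonometric basis of $L_2(I^+)$, the resulting periodic process
has independent coefficients with variances $\hat c_a(\xi_j)$, where
$\xi_j=2\pi j/|I^+|$ and $j\in\mathbb Z$. Let $\tilde W$ be its part with
$|\xi_j|\le a\log n$. On $I$, the process $W^a-\tilde W$ and its derivative have
variance $\negl$. Hence $\sup_I|W^a-\tilde W|\le\rho/2$ with probability at least
$1/2$.

Require all $O(a\log n)$ coefficients of $\tilde W$ to be at most
$\rho a^{-1/2}(\log n)^{-2}$ in absolute value. Minus the logarithm of the
probability of this event is at most
\[
\sum_{|\xi_j|\le a\log n}\Big\{\Big(\log\frac1\rho-\frac{\xi_j^2}{8a^2}\Big)_+
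+C\log\log n\Big\}=(1+o(1))|I|H(a,\rho).
\]
Given the event, the coefficients are independent, symmetric and bounded. By
Hoeffding's inequality, $|\tilde W(x)|>\rho/4$ has conditional probability at most
$2e^{-c\log^3n}$ for each $x$. Also $|\tilde W'|\precsim\rho a^{3/2}$. A union bound
over a grid of mesh $n^{-2}$ shows that $\sup_I|\tilde W|\le\rho/2$ with conditional
probability at least $1/2$. The correlation inequality, applied to the two
sup-norm events, completes the proof.

(ii) By Anderson's inequality we may take $u_j=0$. Let $\Sigma$ be the operator on
$L_2(\R)$ with Fourier multiplier $\hat c_a$, and let $\Sigma_S$ be its compression
to $L_2(S)$. Chernoff's bound with parameter $a/\rho^2$ bounds the probability by
$\exp\{ka-k\operatorname{tr}F(\Sigma_S)\}$, where
$F(\lambda)=\frac12\log(1+2a\lambda/\rho^2)$. Let $(v_i)$ be an orthonormal
eigenbasis of $\Sigma_S$. Since $F$ is concave, Jensen's inequality gives
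\[
\operatorname{tr}F(\Sigma_S)=\sum_iF(\ip{v_i}{\Sigma v_i})
\ge\sum_i\ip{v_i}{F(\Sigma)v_i}=\frac{|S|}{2\pi}\int F(\hat c_a(\xi))\,d\xi
\ge|S|H(a,\rho).
\]
\qed

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

We first fix the route and then choose the speed. Let $s:[0,\Theta]\to[0,1]$ be a
smooth function that rises from $0$ to $0.9$, then makes $2N+1$ monotone sweeps
between $0.9$ and $0.6$ along a cosine, and finally rises from $0.6$ to $1$. Choose
it with slope one on $[0,0.55]$ and near $\Theta$, and with no critical points other
than these nondegenerate turning points.

Let $u_1+u_2+u_3=1$ be a smooth partition of unity on $[0,1]$ with supports in
$[0,0.7]$, $[0.65,0.85]$ and $[0.8,1]$. Build it from the transition function
$e^{-1/x}/(e^{-1/x}+e^{-1/(1-x)})$, so that
$|u_i^{(j)}|\le C_{j,\upsilon}u_i^{1-\upsilon}$ for $0<\upsilon<1$. Define $\lambda$
to be $|s'|\,u_1(s)$ on the first branch of $s$, $|s'|\,u_2(s)/(2N+1)$ on each sweep,
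and $|s'|\,u_3(s)$ on the last branch. This function vanishes near the turning
points. It is therefore smooth and satisfies
$|\lambda^{(j)}|\le C_{j,\upsilon}\lambda^{1-\upsilon}$. By construction, $s$ maps
the measure with density $\lambda$ to the uniform law on $[0,1]$.

Let $\lambda_1$ be a smooth positive probability density on $[0,\Theta]$ that equals
one on $[0,0.55]$ and near $\Theta$, and is constant along the sweeps. Put
\[
\lambda_B=(1-B^{-1})\lambda+B^{-1}\lambda_1,\qquad
x(\theta)=\int_0^\theta\lambda_B,\qquad m=s\circ x^{-1}.
\]
Property (i) is immediate.

The density of $m(\eta)$ is $w=1-B^{-1}+w_1/B$. Here $w_1$, the image of $\lambda_1$
under $s$, is a fixed density that is bounded apart from finitely many inverse
square root singularities. Hence
\[
K(1_{[0,1]},w)=\int_0^1(w-1-\log w)\precsim
B^{-2}+\int_0^1\min\Big(\frac{w_1^2}{B^2},\frac{w_1}B\Big)\precsim B^{-2}\log B,
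\]
which is (ii).

Let $J$ be the image under $x$ of the first $2N$ sweeps. It consists of $N$ periods
of $m$. Since $\int u_1\ge0.65$, $\int u_2\ge0.1$ and $\int u_3\ge0.15$, for large
$B$ it lies in $[0.5,0.9]$ and has length at least $1/20$. This is (iii).

Finally, $\lambda_B\ge c/B$ and
$|\lambda_B^{(j)}|\le C_{j,\upsilon}B^\upsilon\lambda_B$, so that
$|(1/\lambda_B)^{(j)}|\le C_{j,\upsilon}B^{1+\upsilon j}$. Expanding
$m^{(j)}\circ x=(\lambda_B^{-1}d/d\theta)^js$ gives (iv). \qed

\end{document}
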